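# Peeling Orders: Optimal Token Reordering for Block Sparse Local Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Video diffusion transformers often sort tokens along a Hilbert curve before applying block sparse attention, on the premise that compact blocks retain the most attention. We test this premise where it seems safest: every token attends only to a window of radius $r$. Optimizing over all orders and masks, we find that the premise fails when the radius is small compared with a block. For video with block size $B$ and $\lambda=r^3/B$, the least recall loss is $\Theta(\lambda^{1/3})$ with one or two key blocks per query block, $\Theta(\lambda^{1/2})$ with three, and $\Theta(\lambda)$ with four, five or six. The Hilbert order needs nineteen to reach the last rate. For images we determine the rate at every budget, and full recall takes exactly seven key blocks. If only the total computation is limited, the threshold for full recall tends to three key blocks per query block in every dimension $d$, against $3^d$ for the Hilbert order. Orders attaining the improved rates must have non-compact blocks.

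## 1 Introduction

Block sparse kernels cut a token sequence into blocks and evaluate attention only between selected pairs of blocks. The token order therefore decides which attention patterns are cheap. DFSAttn (Hu et al., 2026) applies one 3D Hilbert permutation to queries, keys and values, and keeps the top $K$ key blocks for each query block. Its authors compare four orders experimentally and conclude that a good order should preserve spatiotemporal locality. Their recall bound treats the blocks as given, so it does not say how far the Hilbert order is from the best one.

We ask the following question. **If attention is purely local, which token order gives the highest recall, and how many key blocks does full recall require?**

Compact blocks have small boundaries. A block sparse kernel, however, pays for the number of different blocks across the boundary. A cube has 26 neighbours, whereas a shell in a nested family has two. We build an order from such shells, and prove by a topological argument that its loss is optimal up to a constant factor for $3\le K\le6$.

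Our contributions are as follows.

- We determine the optimal loss up to constants for all $K\le6$ in every dimension, and for all $K$ on images. The lower bounds allow arbitrary, even disconnected, blocks and any rule for selecting the mask.
- For total budgets, we prove a threshold at three key blocks per query block in every dimension, and find the order of the correction term.
- We show that compact blocks are polynomially suboptimal. We also give explicit lossless orders that improve on the Hilbert order at practical block sizes.

## 2 Related Work

### 2.1 Token reordering for sparse attention

Li and Xu (2025) define attention windows along a Hilbert curve, and Hassani et al. (2025) introduce strided windows and count the tiles visited under box layouts. Both gain efficiency by changing the attention pattern. CubeSA (2026) optimizes the shape of a query box, van den Dool et al. (2026) optimize the placement of compact tiles, and Zhao et al. (2026) justify the Hilbert order by its Hölder locality. We fix the attention pattern and optimize recall over all permutations. We know of no earlier matching bounds for this problem.

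### 2.2 Grid partitions and topology

Ordering by levels is classical for sparse matrices (Cuthill and McKee, 1969). The onion curve (Xu et al., 2018) uses concentric shells to beat the Hilbert curve on a different objective, range-query clustering. Partitions whose quotient is a tree are studied by Distel and Wood (2022), among others. Our peeling order adds staggered faces, which give a quotient of degree three with exactly equal blocks. The bricks of Section 5.2 are a form of Lebesgue's classical tiling, and we claim only their application.

Euler's formula forces six neighbours on average in well-behaved planar tilings with connected tiles (Grünbaum and Shephard, 1987). That argument does not cover disconnected blocks or masks that drop attention. Our lower bound adapts the filling-radius argument of Gromov and Lawson (1983). It also uses a combinatorial Myers argument in the spirit of Stone (1976), layering partitions (Chepoi and Dragan, 2000), and random cones (Gromov, 2010). We prove the versions we need.

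## 3 Preliminary

### 3.1 Local attention on a grid

Tokens are the $N=n^d$ points of $\{0,\dots,n-1\}^d$, where $d\ge2$. Fix an integer $r\ge1$. An ordered pair $(x,y)$ is a *window pair* if $\|x-y\|_\infty\le r$.

**Assumption 3.1 (Local attention).** The attention matrix $A$ is nonnegative and its rows sum to one. For a constant $a>0$, we have $A_{xy}\ge ar^{-d}$ on window pairs, and $A_{xy}=0$ elsewhere.

Softmax over a window satisfies this with $a=3^{-d}e^{-\Delta}$ if the logits in each row differ by at most $\Delta$. Our lower bounds do not use the vanishing of $A$ outside the window. Without it, our upper bounds on the loss increase by at most the fraction of mass outside the window.

### 3.2 Block sparse attention

An order splits the tokens into $M=N/B$ consecutive blocks of exactly $B$ tokens, shared by queries and keys. A *tile* is an ordered pair of a query block and a key block. A *mask* is a set of selected tiles, and a *row* consists of the selected tiles with a given query block. A token pair is *missed* if its tile is not selected. With recall $\mathcal R$ defined as in DFSAttn, the *loss* is

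$$\varepsilon=1-\mathcal R=\frac1N\sum_{(x,y)\text{ missed}}A_{xy}.$$

A mask has *row budget* $K$ if each row has at most $K$ tiles, as in top-$K$ selection. It has *average budget* $k$ if it has at most $kM$ tiles in total. It is *lossless* if $\varepsilon=0$.

We take $n$ and $B$ to be powers of two and set

$$\lambda=\frac{r^d}{B},\qquad L_*=\Big(\frac Br\Big)^{1/(d-1)}=r\lambda^{-1/(d-1)}.$$

Unless stated otherwise, $\lambda\le1$, so that $r\le B^{1/d}\le L_*$. We assume that $n/L_*$ exceeds a sufficiently large constant. The positive constants $c,C$, and those in asymptotic notation, depend only on $d$ and $a$. In statements about a fixed $k<3$, all constants may also depend on $k$.

## 4 Motivation

### 4.1 The cost of the Hilbert order

If $B=s^d$ for an integer $s$, the Hilbert blocks are the aligned cubes of side $s$. Let $K_j=\sum_{i=0}^j2^i\binom di$. For video these numbers are $1,7,19,27$.

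**Proposition 4.1 (Hilbert order).** Let $B=s^d$, $1\le j\le d$ and $K_{j-1}\le K<K_j$. The best mask with row budget $K$ for the Hilbert order has loss $\Theta(\lambda^{j/d})$. Full recall takes $3^d$ tiles for every interior block.

### 4.2 Theoretical lower bounds

Given an order, let $D$ be the least integer such that each block fits in a cube of side $D$. Put $\ell=\min\{D,L_*\}$, so that $r/\ell\ge\lambda^{1/(d-1)}$.

**Theorem 4.2 (Row budgets).** For every order and every mask with row budget $K$:

(a) if $K\le3$, then $\varepsilon\ge c\,r/\ell$;

(b) if $K\le6$, then $\varepsilon\ge c\,(r/\ell)^2$.

**Theorem 4.3 (Average budgets).** For every order:

(a) for fixed $k<3$, every mask with average budget $k$ has $\varepsilon\ge c\lambda^{1/d}$;

(b) every lossless mask has at least $(3+c\,r/\ell)M$ tiles.

The proofs are in Appendix A.

### 4.3 Determinants of an effective order

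Every order with $D=O(B^{1/d})$, including the Hilbert and Morton orders, loses $\Omega(\lambda^{1/d})$ at $K=3$ and $\Omega(\lambda^{2/d})$ at $K\le6$. To reach the exponents $1/(d-1)$ and $2/(d-1)$, some blocks must extend over a distance $\Omega(L_*)$. This is the extent of a sheet with $B$ tokens and thickness $r$, which suggests building blocks from such sheets.

## 5 Method

Both orders below, and their masks, depend only on $d,n,r,B$. The proofs are in Appendix B.

### 5.1 Peeling order

Let $L$ be the largest power of two with $4drL^{d-1}\le B$, and let $t=B/L^{d-1}$. Then $L=\Theta(L_*)$ and $4dr\le t<2^{d+1}dr$. Choose $\lambda_0=\lambda_0(d)>0$ so that, whenever $\lambda\le\lambda_0$, such an $L$ exists and $L\ge8dt$.

Cut the grid into aligned cubes of side $L$, called *cells*, and list the cells one after another. Each holds exactly $L/t$ blocks. Number the faces of a cell $1,\dots,2d$, and let $\delta_j(x)\in\{0,\dots,L-1\}$ be the distance from $x$ to face $j$. Starting with $o_1=0$, define within the cell

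$$h_j(x)=\min_{i\le j}\big(\delta_i(x)+o_i\big),\qquad o_{j+1}=\min\big\{o\in\mathbb Z:\ \#\{h_j<o\}\ge jB\big\}.$$

The *peeling order* sorts each cell by $h=h_{2d}$, breaking ties arbitrarily.

Thus each cell is peeled from the outside, and the peeling of face $j$ starts in block $j$. Apart from tokens near the edges of the cell, a block interacts only with itself, its predecessor, its successor, and at most one block in another cell.

**Theorem 5.1 (Peeling order).** For $\lambda\le\lambda_0$, the peeling order admits:

(a) a mask with row budget $3$ and loss $O(\lambda^{1/(d-1)})$;

(b) a mask with row budget $4$ and loss $O(\lambda^{2/(d-1)})$;

(c) a lossless mask with average budget $3+O(\lambda^{1/(d-1)})$.

### 5.2 Brick order

The lossless mask of Theorem 5.1 has a few long rows. Staggered boxes give a smaller maximum row length.

**Proposition 5.2 (Brick order).** Let $\bar r$ be the least power of two with $\bar r\ge r$. If $B\ge2^{d(d-1)/2}\bar r^{\,d}$, some order has a lossless mask with row budget $2^{d+1}-1$.

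## 6 Results

### 6.1 Optimal recall

**Theorem 6.1 (Optimal rates).** The least loss over all orders and masks with row budget $K$ is

$$\varepsilon^*(K)=\begin{cases}\Theta(\lambda^{1/d}),&K=1,2,\\ \Theta(\lambda^{1/(d-1)}),&K=3,\\ \Theta(\lambda^{2/(d-1)}),&K=4,5,6,\\ 0,&K\ge2^{d+1}-1\text{ and }\lambda\le2^{-d(d+1)/2}.\end{cases}$$

For every fixed average budget $1\le k<3$, the least loss is $\Theta(\lambda^{1/d})$. The least average budget that permits full recall is $3+\Theta(\lambda^{1/(d-1)})$.

*Proof.* The lower bounds are Theorems 4.2 and 4.3, taking $k=2$ for $K\le2$.

Aligned boxes with power-of-two sides between $B^{1/d}/2$ and $2B^{1/d}$ lose $O(\lambda^{1/d})$ under the diagonal mask, because only queries within distance $r$ of a face miss anything. They are also lossless with row budget $5^d$. This gives the upper bounds for budgets below three, and all the asymptotic upper bounds when $\lambda>\lambda_0$. Theorem 5.1 and Proposition 5.2 give the rest. ∎

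The tables compare the orders of the loss for $B=s^d$ and small $\lambda$.

| Video, $K=$ | 1–2 | 3 | 4–6 | 7–14 | 15–18 | 19–26 | ≥27 |
|---|---|---|---|---|---|---|---|
| Hilbert | $\lambda^{1/3}$ | $\lambda^{1/3}$ | $\lambda^{1/3}$ | $\lambda^{2/3}$ | $\lambda^{2/3}$ | $\lambda$ | 0 |
| Optimal | $\lambda^{1/3}$ | $\lambda^{1/2}$ | $\lambda$ | at most $\lambda$ | 0 | 0 | 0 |

| Images, $K=$ | 1–2 | 3 | 4 | 5–6 | 7–8 | ≥9 |
|---|---|---|---|---|---|---|
| Hilbert | $\lambda^{1/2}$ | $\lambda^{1/2}$ | $\lambda^{1/2}$ | $\lambda$ | $\lambda$ | 0 |
| Optimal | $\lambda^{1/2}$ | $\lambda$ | $\lambda^2$ | $\lambda^2$ | 0 | 0 |

Equal row budgets thus have a cost of their own. Full recall needs $K\ge7$ under every order, although little more than three tiles per row suffice on average.

### 6.2 Finite block sizes

The following are lossless tile counts per query block, away from the grid boundary.

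| Window | $B$ | Hilbert | Alternative |
|---|---|---|---|
| $5\times5\times5$ | 64 | 27 | 15 (bricks $8\times4\times2$) |
| $9\times9\times9$ | 512 | 27 | 15 (bricks $16\times8\times4$) |
| $9\times9$ | 64 | 9 | 7 (bricks $8\times8$) |
| $3\times3$ | 256 | 9 | 3.375 on average (shells) |

For the last line, list each $64\times64$ cell along an inward spiral. Touching tokens in a cell are at most 252 positions apart, and the outer ring lies in the first block. The 16 blocks therefore need at most 46 tiles within the cell and 8 to neighbouring cells.

### 6.3 Scope and limitations

The gains concern radii below the block side. Suppose instead that $B=s^d$ and $s$ divides $r$. The Hilbert order then uses $(1+2r/s)^d$ tiles per interior row, which is optimal. Indeed, the Brunn–Minkowski inequality, applied to a union of $B$ unit cubes and $[-r,r]^d$, shows that any $B$ untruncated windows cover at least $(s+2r)^d$ keys. Our results are therefore consistent with the DFSAttn ablation, which uses much larger budgets.

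We report no timing experiments, and the constants in the lower bounds are far from optimized. For video, the optimal rate for $7\le K\le14$ remains open.

## 7 Conclusion

For narrow local attention, the cost of an order is governed by the adjacency graph of its blocks. Thin shells make this graph much sparser than compact blocks can. One peeling order attains the optimal rate for row budgets three to six, and asymptotically the least total cost of full recall.

## References

- V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European J. Combin.*, 2000.
- CubeSA: Token-level sparse attention for multimodal diffusion transformers. arXiv:2612.25814, 2026.
- E. Cuthill and J. McKee. Reducing the bandwidth of sparse symmetric matrices. *ACM National Conference*, 1969.
- M. Distel and D. R. Wood. Tree-partitions with small bounded degree trees. arXiv:2210.12577, 2022.
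- M. Gromov. Singularities, expanders and topology of maps, Part 2. *GAFA*, 2010.
- M. Gromov and H. B. Lawson. Positive scalar curvature and the Dirac operator on complete Riemannian manifolds. *Publ. Math. IHÉS*, 1983.
- B. Grünbaum and G. C. Shephard. *Tilings and Patterns*. Freeman, 1987.
- A. Hassani et al. Generalized neighborhood attention. arXiv:2504.16922, 2025.
- J. Hu, Z. Gao, Y. He and K. Yuan. DFSAttn: Dynamic fine-grained sparse attention for efficient video generation. arXiv:2605.23445, 2026.
- Y. Li and L. Xu. Hilbert-guided sparse local attention. arXiv:2511.05832, 2025.
- D. A. Stone. A combinatorial analogue of a theorem of Myers. *Illinois J. Math.*, 1976.
- W. van den Dool et al. AVQ-Attention-2. arXiv:2611.32989, 2026.
- P. Xu, C. Nguyen and S. Tirthapura. Onion curve: A space filling curve with near-optimal clustering. arXiv:1801.07399, 2018.
- E. Zhao et al. CHARM: Compressible Hilbert order autoregressive model for image generation. arXiv:2612.03308, 2026.

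## Appendix A. Proofs of Theorems 4.2 and 4.3

We first show that simply connected complexes of degree at most five have separators of constant size. We then show that a random route through the grid usually avoids any constant number of blocks. A mask with very small loss would put these two facts in conflict.

### A.1 Complexes of degree at most five

Throughout this subsection, $X$ is a connected, simply connected simplicial complex of dimension at most two, possibly infinite. Every vertex has degree at most five, and every edge lies in at most three triangles. Distances are graph distances. Chains are finite and have coefficients in $\mathbb F_2$.

**Lemma A.1 (Local fillings).** Every 1-cycle $z$ is the boundary of a set of triangles whose vertices are all within distance 3 of $z$.

*Proof.* Since $X$ is simply connected, $z$ is a boundary. Let $Y$ be a smallest set of triangles with boundary $z$, viewed as a subcomplex.

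Consider a vertex $x$ of $Y$ that is not on $z$. Each edge of $Y$ at $x$ lies in an even number of triangles of $Y$, hence in exactly two. The link of $x$ in $Y$ is therefore a 2-regular graph on at most five vertices, so it is a single cycle.

Suppose that a vertex $v$ of $Y$ is at distance at least 4 from $z$. Define the *level* of a vertex as its distance from $v$ within $Y$. Call a neighbour in $Y$ *upper* or *lower* if its level is larger or smaller.

Let $x$ have level $i\in\{1,2,3\}$ and an upper neighbour. Its link is a cycle containing an upper and a lower vertex. Such vertices cannot be consecutive, so the link contains at least two vertices of level $i$. Hence

$$\#\{\text{upper neighbours of }x\}+\#\{\text{lower neighbours of }x\}\le3.\tag{1}$$

In particular, $x$ has at most two upper neighbours. Each upper neighbour $y$ is thus next to a level-$i$ vertex on the link, and next to two such vertices if it is the only upper neighbour. Counting $x$, the vertex $y$ has at least two lower neighbours, and at least three in the latter case.

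Taking $i=1$, every level-2 vertex has at least two lower neighbours, so by (1) it has at most one upper neighbour. Taking $i=2$, every level-3 vertex has at least three lower neighbours, so by (1) it has no upper neighbour. The component of $v$ in $Y$ therefore contains no vertex of $z$. Deleting it leaves the boundary unchanged, contradicting minimality. ∎

**Lemma A.2 (Three sides meet).** If three walks $P_1,P_2,P_3$ concatenate to a closed walk, some vertex is within distance 4 of all three.

*Proof.* Suppose not. Let $z$ be the sum of the edges of the walks, and let $Y$ be its filling from Lemma A.1. Give each vertex of $Y$ or of the walks a colour $i$ such that it is within distance 3 of $P_i$. Let $\omega$ count, modulo 2, the edges with colours $\{1,2\}$. No triangle of $Y$ has all three colours, so $\omega$ vanishes on the boundary of each triangle. Thus $\omega(z)=0$.

No edge of $P_i$ carries both of the other two colours. So $\omega(P_3)=0$. Along $P_1$, the function $\omega$ counts entries into and exits from colour 2. Along $P_2$ it does the same for colour 1.

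The junction of $P_1$ and $P_3$ cannot have colour 2, and the junction of $P_2$ and $P_3$ cannot have colour 1. The junction $p$ of $P_1$ and $P_2$ cannot have colour 3. Therefore

$$\omega(z)=\mathbf 1[p\text{ has colour }2]+\mathbf 1[p\text{ has colour }1]=1,$$

a contradiction. ∎

**Lemma A.3 (Constant separators).** Let $C_0=5^{25}$. For every finitely supported probability measure $\nu$ on the vertices of $X$, there is a set $Z$ of at most $C_0$ vertices whose deletion from the graph of $X$ leaves only components of measure at most $1/2$.

*Proof.* Fix a root, and now let levels be distances from the root. Choose the largest $i$ such that the graph induced on levels at least $i$ has a component $U$ with $\nu(U)>1/2$. Let $Z$ be the set of level-$i$ vertices of $U$.

Every neighbour of a vertex in $U\setminus Z$ lies in $U$. After deleting $Z$, each component is therefore either disjoint from $U$, or a component of the graph on levels at least $i+1$. In both cases its measure is at most $1/2$.

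For $x,y\in Z$, apply Lemma A.2 to a path from $x$ to $y$ in $U$ and to shortest paths from the root to $x$ and to $y$. The resulting vertex $w$ has level at least $i-4$. It is within distance 4 of a vertex on the shortest path to $x$, and that vertex has level at least $i-8$. Hence $\operatorname{dist}(w,x)\le12$, and likewise for $y$. So $Z$ has diameter at most 24 in $X$, and $|Z|\le C_0$. ∎

### A.2 Random routes and coarse-graining

Let $\rho$ be the largest power of two with $2\rho-1\le r$, so $r/4<\rho\le r$. Cut the grid into aligned cubes of side $\rho$, called *sites*, and index them by integer points. Two sites are *adjacent* if their indices are at $\ell_\infty$ distance one. Tokens in equal or adjacent sites form window pairs, and every window pair has attention mass at least $c\rho^{-d}$.

For a power of two $m\le n/\rho$, partition the sites into *regions*, which are aligned cubes of $m^d$ sites. For sites $x,y$ in a region, let $\Gamma(x,y)$ be the path from $x$ to $y$ that corrects coordinates $1,\dots,d$ in turn by unit steps. A *site route* is $\Gamma(x,y)$ for independent uniform $x,y$ in the region.

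A *token route* replaces each site of a site route by an independent uniform token of that site, using two independent tokens if $x=y$. Its ends are independent uniform tokens of the region, and its steps are window pairs.

**Lemma A.4 (Congestion).** If a set of sites meets at most $b$ axis-parallel lines in each direction, a site route meets it with probability at most $db/m^{d-1}$. A token route visits a given token with probability at most $2d/(\rho^dm^{d-1})$. It uses a given ordered pair as a step with probability at most $d/(\rho^{2d}m^{d-1})$.

*Proof.* The $i$-th leg lies on the line $(y_1,\dots,y_{i-1},*,x_{i+1},\dots,x_d)$, which is uniform among the $m^{d-1}$ lines in direction $i$. A union bound gives the first claim. For the others, take $b=1$ and condition on the site route. Each site supplies at most two tokens, and each ordered pair of sites supplies at most one step. ∎

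Except in the proof of Theorem 4.3(a), we put

$$\beta=\min\{12B/\rho^d,\ (3D/\rho)^{d-1}\}$$

and let $m$ be the least power of two with $m^{d-1}\ge24dC_0\beta$. Then $m\le C\ell/r$, so $\rho m\le n$ by our assumption on $n$. Since $D\ge B^{1/d}\ge\rho$, the sites meeting any one block lie on at most $(3D/\rho)^{d-1}$ lines in each direction.

**Lemma A.5 (Coarse-graining).** Suppose the mask has row budget $1\le K\le6$. There are a set of *sound* sites, a graph $H$ of maximum degree at most $K-1$, and a map $f$ from the sound sites to the vertices of $H$ such that:

1. adjacent sound sites have equal or adjacent images;
2. a site route meets any given fibre of $f$ with probability at most $1/(24C_0)$;
3. the fraction of unsound sites in the grid is at most $C\varepsilon$.

*Proof.* For each site $x$, let $f(x)$ be a block containing the most tokens of $x$. Call $x$ *dominated* if that block contains at least $\rho^d/12$ of them. Call $x$ sound if it is dominated and the tile $(f(x),f(y))$ is selected for every dominated $y$ equal or adjacent to $x$. Restrict $f$ to the sound sites.

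The vertices of $H$ are the blocks whose diagonal tile is selected. Join two of them if both tiles between them are selected. The degree bound and property 1 follow.

A fibre has at most $12B/\rho^d$ sites, and all of them meet one block. It therefore meets at most $\beta$ lines in each direction, and Lemma A.4 gives property 2.

In an undominated site, any six blocks cover less than half of the tokens, so at least $\rho^{2d}/2$ pairs inside the site are missed. A dominated but unsound site contains the queries of at least $(\rho^d/12)^2$ missed window pairs. Each unsound site thus accounts for missed mass at least $c\rho^d$, which gives property 3. ∎

### A.3 Proof of Theorem 4.2

Fix a region, and let $\theta$ be its fraction of unsound sites. By Lemma A.5 and $m\le C\ell/r$, it suffices to prove $\theta\ge c/m$ in (a) and $\theta\ge c/m^2$ in (b).

**(a) Row budget three.** The components of $H$ are paths and cycles. Weight each vertex by the fraction of the region's sites in its fibre. At most one component has weight above $1/2$. Hence there is a set $Z$ of at most two vertices such that every component of $H-Z$ has weight at most $1/2$.

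The probability that both ends of a site route are sound and map to the same component of $H-Z$ is at most $1/2$. In every other case, the route meets an unsound site or $f^{-1}(Z)$. It meets $f^{-1}(Z)$ with probability at most $1/4$. By Lemma A.4, it meets an unsound site with probability at most $d\theta m$. Thus $\theta\ge1/(4dm)$.

**(b) Row budget six.**

*Step 1: remove twins.* Call two vertices of $H$ twins if they have the same closed neighbourhood. Each twin class has at most six vertices. Let $H'$ be the subgraph induced on one representative of each class, and let $f'$ be $f$ followed by passage to the representative. Adjacent sound sites still have equal or adjacent images.

If an edge of $H'$ lay in four triangles, its ends would have four common neighbours in $H$. As degrees in $H$ are at most five, the ends would be twins. Hence every edge of $H'$ lies in at most three triangles. Let $X'$ be the complex obtained by filling all triangles of $H'$.

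*Step 2: find sound fillings.* Call a triple $(o,x,y)$ of sites in the region *good* if the following holds: every axis-parallel two-dimensional slice of the region whose fixed coordinates satisfy $z_i\in\{o_i,x_i,y_i\}$ contains only sound sites.

There are $\binom d2 3^{d-2}$ ways to specify such a slice. For independent uniform $o,x,y$, each is uniform among $m^{d-2}$ parallel slices, and at most $\theta m^d$ of those contain an unsound site. So

$$\mathbb P\big((o,x,y)\text{ is not good}\big)\le\tbinom d2 3^{d-2}\,\theta m^2.\tag{2}$$

For a good triple, subdivide the bounding box of $o,x,y$ at the values $o_i,x_i,y_i$ in each coordinate. Let $\Sigma$ be the 2-skeleton of this product cell complex. The box is contractible, so $\Sigma$ is simply connected. It contains $\Gamma(o,x)$, $\Gamma(o,y)$ and $\Gamma(x,y)$, and all its integer points are sound. After subdividing $\Sigma$ into unit edges and squares, and each square into two triangles, $f'$ defines a simplicial map $\Sigma\to X'$.

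*Step 3: lift and separate.* Suppose that the right side of (2) is at most $1/8$. Fix $o$ such that $(o,x,y)$ is good with probability at least $7/8$ over $x,y$. In particular, $o$ is sound.

Let $X$ be the universal cover of the component of $X'$ containing $f'(o)$, and fix a lift $\tilde o$ of $f'(o)$. A covering preserves vertex degrees and the number of triangles on an edge, so Lemma A.3 applies to $X$.

If all sites of $\Gamma(o,x)$ are sound, lift its image under $f'$ starting at $\tilde o$, and let $g(x)$ be the endpoint. Otherwise put $g(x)=\tilde o$. Let $Z$ be the separator of Lemma A.3 for the distribution of $g(x)$. Since $g(x)$ and $g(y)$ are independent, they lie in one component of the graph with $Z$ deleted with probability at most $1/2$.

For a good triple, $\Sigma$ is simply connected, so the map $\Sigma\to X'$ lifts to $X$ with $o\mapsto\tilde o$. The lift carries $\Gamma(x,y)$ to a walk from $g(x)$ to $g(y)$. Thus, with probability at least $7/8-1/2=3/8$, the triple is good and this walk meets $Z$.

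In that event, $\Gamma(x,y)$ meets one of at most $6C_0$ fixed fibres of $f$, namely those over the twin classes to which $Z$ projects. By Lemma A.5 this has probability at most $1/4$, a contradiction. The right side of (2) therefore exceeds $1/8$, and $\theta\ge c/m^2$. ∎

### A.4 Proof of Theorem 4.3

Let $G$ be the graph on all blocks in which two blocks are joined if both tiles between them are selected.

**(a) Average budget below three.** Put $\eta=3-k$. Let $G$ have $p$ components, and let $M_0$ blocks lack their diagonal tile. Counting tiles gives $kM\ge(M-M_0)+2(M-p)$. Hence $M_0\ge\eta M/2$ or $p\ge\eta M/4$.

*Case $M_0\ge\eta M/2$.* At most $\eta M/4$ rows have more than $J=12/\eta$ tiles. So at least $\eta M/4$ blocks $u$ lack their diagonal tile and select at most $J$ blocks.

Fix such a $u$. Call a site *covered* if at least half of its tokens lie in blocks selected by $u$. There are at most $2JB/\rho^d$ covered sites. If at least half of $u$ lies in uncovered sites, then $u$ misses at least $B\rho^d/4$ window pairs. Otherwise, by Cauchy–Schwarz, at least

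$$\frac{(B/2)^2}{2JB/\rho^d}=\frac{B\rho^d}{8J}$$

pairs of $u\times u$ lie in a common site, and all of these are missed. Summing over $u$ gives $\varepsilon\ge c\ge c\lambda^{1/d}$.

*Case $p\ge\eta M/4$.* Call a component *small* if it has at most $8/\eta$ blocks. At least $\eta M/8$ components are small, so they hold at least a fraction $\eta/8$ of the tokens. Here let $m$ be the least power of two with $(\rho m)^d\ge16B/\eta$. Then $m\le C\lambda^{-1/d}$ and $\rho m\le n$, and a small component fills at most half of any region.

Consider a region in which a fraction $\phi$ of the tokens lie in small components. With probability at least $\phi/2$, a token route has its ends in different components, and hence has a step between different components. By Lemma A.4, the region contains at least $\phi\rho^{2d}m^{d-1}/(2d)$ window pairs between different components. Each such pair is missed, or its reverse is. Summing over regions gives $\varepsilon\ge c/m\ge c\lambda^{1/d}$.

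**(b) Lossless masks.** Return to the value of $m$ fixed in Section A.2. Every diagonal tile is selected, and the tokens of every window pair lie in equal or adjacent blocks of $G$. So $G$ is connected. If it has $M-1+\mu$ edges, the mask has at least $3M-2+2\mu$ tiles.

Choose one endpoint of each edge outside a spanning tree. This gives a set $F$ of at most $\mu$ blocks such that $G-F$ is a forest. Fix a region, and weight each block by its share of the region's tokens. Deleting at most one more block $w$, a weighted centroid, leaves components of weight at most $1/2$. A token route therefore meets $F\cup\{w\}$ with probability at least $1/2$.

By Lemma A.4, the route meets $w$ with probability at most $d\beta/m^{d-1}\le1/4$. Applying the lemma again, at least $\rho^dm^{d-1}/(8d)$ tokens of the region belong to blocks of $F$. Summing over regions gives $\mu\ge M/(8dm)$.

Finally, $M=(n/L_*)^dL_*/r$ and $m\le CL_*/r$, so $\mu\ge2$ when $n/L_*$ is large enough. The mask thus has at least $3M+\mu\ge(3+cr/\ell)M$ tiles. ∎

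## Appendix B. Proofs for the Explicit Orders

Each row of $A$ sums to one, so the loss is at most the fraction of queries that miss some window pair.

### B.1 Proof of Proposition 4.1

Select the neighbouring cubes whose offset has fewer than $j$ nonzero coordinates, including the cube itself. This uses at most $K_{j-1}$ tiles per row. A query that misses a window pair is within distance $r$ of $j$ faces in different directions. Such queries form a fraction $O((r/s)^j)$.

Conversely, consider an interior cube and a neighbour whose offset has $i\le j$ nonzero coordinates. A nonzero coordinate allows at least $r^2/2$ pairs of values, and a zero coordinate allows at least $rs$. The tile therefore has mass at least $c\,r^is^{d-i}\ge cB(r/s)^j$. Each interior cube has $K_j>K$ such tiles, so one is missed. Interior cubes form at least a constant fraction of all cubes, and $r/s=\lambda^{1/d}$.

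Since $r\le s$, an interior cube has exactly $3^d$ tiles of positive mass. ∎

### B.2 Proof of Theorem 5.1

Put $W=2dL^{d-1}$, so that $(r+1)W\le B$. Each $h_j$ is 1-Lipschitz for $\|\cdot\|_\infty$ and takes each value on at most $W$ tokens of a cell.

*Offsets.* Since $h_j\le\delta_1$ and $\#\{\delta_1<jt\}=jB$, we have $o_{j+1}\le jt$. By minimality of $o_j$, and trivially for $j=1$,

$$(j-1)B\le\#\{h_j<o_j\}<(j-1)B+W.$$

Here we used $\{h_j<o_j\}=\{h_{j-1}<o_j\}$ for $j\ge2$. The count is less than $jB$, so $o_{j+1}>o_j$. Consequently $\{h<o_j\}=\{h_j<o_j\}$. The next $r$ values of $h$ add at most $rW$ tokens, so

$$o_j\le h(x)<o_j+r\quad\Longrightarrow\quad x\text{ lies in block }j\text{ of its cell}.\tag{3}$$

**(a)** Select the tiles between equal or consecutive blocks of each cell. The two tokens of a window pair inside a cell have $h$-values among $r+1$ consecutive integers, and at most $B$ tokens of the cell have those values. The two tokens therefore lie in equal or consecutive blocks. Only queries with some $\delta_j<r$ can miss a window pair, so $\varepsilon\le2dr/L=O(\lambda^{1/(d-1)})$.

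**(b)** Whenever face $j$ of one cell abuts face $j'$ of another, also select both tiles between block $j$ of the first and block $j'$ of the second. Every row gains at most one tile.

Put $w=2dt+r$. Call a token *exceptional* if $\delta_i<w$ for two different faces $i$. Since $L\ge2w$, these faces are not opposite. Exceptional tokens therefore form a fraction at most $(2dw/L)^2=O(\lambda^{2/(d-1)})$.

Let $(x,y)$ be a window pair in different cells, with $x$ not exceptional. Then $\delta_j(x)<r$ for one face $j$, and $\delta_i(x)\ge w$ for all other faces. So $y$ lies in the cell across face $j$, where $\delta_{j'}(y)<r$ and $\delta_i(y)\ge2dt$ for all $i\ne j'$. All offsets lie in $[0,2dt]$, so

$$o_j\le h(x)<o_j+r,\qquad o_{j'}\le h(y)<o_{j'}+r.$$

By (3), the tile of $(x,y)$ is selected. Hence only exceptional queries miss a window pair.

**(c)** A token with $\delta_j<r$ has $h<o_j+r$, and at most $jB$ tokens of its cell satisfy this inequality. Both ends of a window pair in different cells thus lie among the first $2d$ blocks of their cells.

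Add to the mask of (a) all tiles between these blocks in touching cells. The result is lossless. There are $Mt/L$ cells, so the number of tiles is at most

$$3M+(2d)^2\,3^d\,Mt/L=\big(3+O(\lambda^{1/(d-1)})\big)M.\qquad∎$$

### B.3 Proof of Proposition 5.2

Choose powers of two $t_1,\dots,t_d\ge\bar r$, within a factor of two of each other, with product $2^{-d(d-1)/2}B$. Put $s_i=2^{d-i}t_i$, so that $\prod_i s_i=B$. Consider the lattice

$$P=\{p\in\mathbb R^d:\ p_d\in\mathbb Z,\ \ p_i-p_{i+1}/2\in\mathbb Z\text{ for }i<d\}.$$

For $p\in P$ we have $s_ip_i\in t_i\mathbb Z$. The translates of $\prod_i\{0,\dots,s_i-1\}$ by the vectors $(s_ip_i)_i$ partition $\mathbb Z^d$, because a point determines $p_d,p_{d-1},\dots,p_1$ uniquely in turn.

Suppose that the indices of two bricks differ by $p$, with some $|p_i|>1$. Then $|s_ip_i|\ge s_i+t_i$, so the bricks share no window pair. It remains to count $P\cap[-1,1]^d$.

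Choose the coordinates from $p_d$ downwards. While all chosen coordinates are zero, the next may be $0$ or $\pm1$. After a nonzero coordinate, the next has exactly two possible values, both nonzero. The count is therefore $1+\sum_{i=1}^d2^i=2^{d+1}-1$.

Each $s_i$ is $O(B^{1/d})$, so $n$ is a multiple of $2s_i$ and the partition is invariant under $n\mathbb Z^d$. Reducing modulo $n$ gives blocks of exactly $B$ tokens. Each shares window pairs with at most $2^{d+1}-1$ blocks, itself included. ∎
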